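# Holomorphic holes and the scaling limit of the Kobayashi metric of a Gaussian random hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_N$ be the zero set of a Gaussian random SU($m+1$) polynomial of degree $N$, or of a Gaussian random section of the $N$th power of a positive line bundle on a compact Kähler manifold $M$, where $m=\dim M\ge2$. We prove that the Kobayashi distance of $Z_N$, divided by $\sqrt N$, converges uniformly in probability to a universal positive multiple of the distance of $M$. In particular, the hyperbolic diameter of a random plane curve of genus $g$ is asymptotic, in probability, to a constant times $g^{1/4}$. The main tool is a hole estimate for all holomorphic disks at once. It shows that the largest disk in $Z_N$, or in its complement, typically has size of order $N^{-1/2}(\log N)^{1/4}$.

## 1. Introduction and notation

A region is a hole for a random holomorphic function if it contains no zeros. For a region chosen in advance, Sodin and Tsirelson [ST] found the order of the hole probability of the Gaussian entire function. Zrebiec [Z] obtained the order $e^{-cN^{m+1}}$ for SU($m+1$) polynomials, Shiffman, Zelditch and Zrebiec [SZZ] treated compact Kähler manifolds, and Zhu [Zh] computed exact constants for certain polydisks.

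Here the hole may be any holomorphic disk, chosen after the polynomial has been seen. We also consider disks lying inside the zero set. These disks define the Kobayashi metric, so estimates for them give access to the intrinsic geometry of a random hypersurface.

Let $(\mathcal L,h)$ be a positive Hermitian line bundle on a connected compact complex manifold $M$ of dimension $m\ge2$. If $h=e^{-\varphi}$ locally, we give $M$ the Kähler metric $\sum\varphi_{j\bar k}\,dz_jd\bar z_k$, with distance $\operatorname{dist}$. Let $Z_N$ be the zero set of $\psi=\sum\alpha_j\psi_j$, where $\{\psi_j\}$ is an $L^2$-orthonormal basis of $H^0(M,\mathcal L^N)$ and the $\alpha_j$ are independent standard complex Gaussians. For $\mathcal O(1)\to\mathbb{CP}^m$ with the Fubini–Study metric, $\psi$ is a constant multiple of the SU($m+1$) polynomial
$$\sum_{|j|\le N}\alpha_j\sqrt{\tbinom Nj}\,z^j .$$

Write $\mathbb D$ for the unit disk. The Kobayashi–Royden metric of a complex manifold $X$ is
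$$K_X(x,v)=\inf\{1/s:\ s>0,\ f:\mathbb D\to X\text{ holomorphic},\ f(0)=x,\ f'(0)=sv\}.$$
The Kobayashi distance $k_X$ is the associated length distance [R]. Holomorphic maps do not increase it, and it depends only on the complex structure of $X$. Our first theorem says that the abstract variety $Z_N$ nevertheless recovers the metric of $M$.

**Theorem 1.1.** *There is a constant $\kappa_m\in(0,\infty)$, depending only on $m\ge 2$, such that*
$$\sup_{x,y\in Z_N}\left|\frac{k_{Z_N}(x,y)}{\sqrt N}-\kappa_m\operatorname{dist}(x,y)\right|\longrightarrow0\quad\text{in probability.}$$
*Moreover, $\big(Z_N,\,k_{Z_N}/(\kappa_m\sqrt N)\big)$ converges in probability to $(M,\operatorname{dist})$ in the Gromov–Hausdorff sense.*

On a hyperbolic curve, $2k_X$ is the distance of the metric of curvature $-1$. Since $\mathbb{CP}^2$ has diameter $\pi/2$, we obtain:

**Corollary 1.2.** *Give the SU(3) random plane curve of degree $N$ and genus $g$ its metric of curvature $-1$. Its diameter divided by $(2g)^{1/4}$ converges in probability to $\pi\kappa_2$.*

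By contrast, a Weil–Petersson random surface has diameter $O(\log g)$ [Mi].

For a complex submanifold $X\subset M$, possibly open, let
$$\rho(X)=\sup\{|f'(0)|:\ f:\mathbb D\to X\text{ holomorphic}\},$$
with the norm taken in $M$. This is the best constant in the inequality $K_X(x,v)\ge|v|/\rho(X)$. Our second theorem gives the order of the corresponding hole probability.

**Theorem 1.3.** *Let $X_N$ be either $Z_N$ or $M\setminus Z_N$. There are $c,C>0$, depending only on $(M,\mathcal L,h)$, such that for large $N$ and $CN^{-1/2}(\log N)^{1/4}\le r\le c$,*
$$e^{-CN^2r^4}\le \operatorname{Prob}\big(\rho(X_N)\ge r\big)\le e^{-cN^2r^4}.$$
*With probability tending to one, $c(\log N)^{1/4}\le\sqrt N\,\rho(X_N)\le C(\log N)^{1/4}$.*

General hypersurfaces of high degree and their complements are known to be hyperbolic [Siu, Bk, BD]. The recent preprint [KH] approaches this qualitative problem through random equations. The closest quantitative work is due to Mohsen [Mo], who used Donaldson's method and Brody rescaling to construct special hypersurfaces with $\rho\le C/\sqrt N$. Theorem 1.3 shows that typical hypersurfaces miss this bound by a factor of order $(\log N)^{1/4}$.

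Ancona and Gayet [AG] studied the induced Riemannian metric of $Z_N$ and proved the deterministic diameter bound $CN^3$. Our two theorems together bound that diameter by $C(\log N)^{1/4}$ with probability tending to one. We know of no earlier limit theorem for $k_{Z_N}$, even for plane curves. We obtain $\kappa_m$ as a first-passage constant and do not compute its value.

Below, $c$ and $C$ are positive constants depending only on $(M,\mathcal L,h)$ unless stated otherwise. They may change from line to line. Probability spaces are complete, so events asserting the existence of a disk, which are analytic sets, are measurable.

## 2. Scaling and invariance

Let $M_N$ be $M$ with all lengths multiplied by $\sqrt N$. We write $d$ for its distance, $B(p,R)$ for its balls and $\|f'\|$ for the length of a derivative in it. The Euclidean ball about $0$ is $B_R$.

Let $\mathcal H_N$ be the space of holomorphic sections with norm $\|s\|^2=\pi^{-m}\int_{M_N}|s|^2dV$. We normalize $\psi$ to be its standard Gaussian element, which does not change the zero set $Z$.

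Throughout, $N$ is large or equal to $\infty$. We take $M_\infty=\mathbb C^m$ with weight $e^{-|z|^2}$, so that $\psi=\sum\alpha_jz^j/\sqrt{j!}$ is the Gaussian entire function. The law of its zero set is invariant under translations and unitary maps.

Rescaled normal coordinates and a preferred frame give *the chart at $p$*. It is defined on $B_{c\sqrt N}$, and the frame has squared length $e^{-\phi}$ with $|\nabla\phi|\le C|z|$. On $B_R$, lengths and distances agree with Euclidean ones, and $\phi$ agrees with $|z|^2$, up to factors $1+O(R/\sqrt N)$ lying in $[\frac12,2]$.

Let $F$ represent $\psi$ in this chart. The Szegő kernel asymptotics [SZ, §2] give, uniformly in $p$,
$$\mathbf E\,F(z)\overline{F(w)}=e^{z\cdot\bar w}\big(1+O(N^{-1/3})\big),\qquad |z|,|w|\le\sqrt{\log N}.\tag{1}$$
In particular $\mathbf E|\psi|^2\le2$ everywhere.

A centered complex Gaussian vector $Y$ in a Hilbert space satisfies
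$$\operatorname{Prob}\big(\|Y\|^2>t\,\mathbf E\|Y\|^2\big)\le2e^{-t/2},\tag{2}$$
as one sees by diagonalizing its covariance and applying Jensen's inequality. With the sub-mean value inequality, this gives
$$\operatorname{Prob}\Big(\sup_{B(p,2)}|\psi|>t\Big)\le2e^{-ct^2}.\tag{3}$$

**Lemma 2.1.** *Let $C\le R\le c\sqrt N$.*

*(a) Except with probability $e^{-R^4}$, we have $|F(z)|\le e^{2|z|^2+R^2}$ on the whole chart.*

*(b) Let $\Pi$ be a complex affine subspace of the chart, and let $\delta>0$. Except with probability $CR^{2m+1}\delta$,*
$$|F|+|\nabla (F|_\Pi)|\ge\delta e^{|z|^2/4}\quad\text{on }\Pi\cap B_R.$$
*In particular, $Z$ is almost surely smooth.*

*Proof.* For (a), cover the chart by unit balls centered on a lattice. On the ball centered at $w$, apply (3) with $t=e^{(R^2+|w|^2)/2}$, and sum.

For (b), let $l=\dim\Pi$ and $J=(\psi,\nabla\psi|_{T\Pi})$, using the Chern connection. By (1) in the chart at $x$, the vector $J(x)\in\mathbb C^{l+1}$ has bounded density. So in a unit piece of $\Pi$, the set $\{|J|\le2\eta\}$ has expected volume at most $C\eta^{2l+2}$.

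By (3) and Cauchy's estimates, $|J|$ is $\eta^{-1/(2m)}$-Lipschitz near this piece, except with probability $C\eta$. In that case a point with $|J|\le\eta$ forces the volume to be at least $c\eta^{2l+1}$. Markov's inequality and a union bound show that $|J|>\eta$ on $\Pi\cap B_R$, except with probability $CR^{2m}\eta$. Finally,
$$|J|\le CR\big(|F|+|\nabla (F|_\Pi)|\big)e^{-\phi/2},$$
so we may take $\eta=CR\delta$. ∎

The next lemma is a version of Tian's peak sections [T].

**Lemma 2.2.** *Let $0\le j<n$ be integers with $C\le n\le cN$, and let $v$ be a unit vector. There is $Q\in\mathcal H_N$ with $\|Q\|\le e^{Cn}$ such that, in the chart at $p$,*
$$Q(z)=(z\cdot\bar v/\sqrt n)^j+O(|z|^n).$$

*Proof.* Let $q=(z\cdot\bar v/\sqrt n)^j$ and $R=A\sqrt n$. Let $\chi$ be a fixed cutoff, rescaled to equal $1$ on $B_R$ and to be supported in $B_{2R}$. The weight
$$\sigma=(n+m)\chi\log\big(|z|^2/4R^2\big)\le0$$
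has complex Hessian at least $-C/A^2$. Fix $A$ so large that the curvature of $h^Ne^{-\sigma}$ plus the Ricci form is at least half the curvature of $h^N$. Hörmander's estimate [D] gives a solution of $\bar\partial u=q\bar\partial\chi$ with
$$\int|u|^2_{h^N}e^{-\sigma}\le C\int|q\bar\partial\chi|^2e^{-\phi-\sigma}\le e^{Cn}.$$
The pole of $e^{-\sigma}$ forces $u=O(|z|^n)$. Take $Q=\chi q-u$. ∎

Part (b) below is an almost independence statement in the spirit of [NSV2].

**Lemma 2.3.** *Let $C\le D\le(\log N)^{2/5}$.*

*(a) $F$ can be coupled with a Gaussian entire function $G$ so that $\sup_{B_D}|F-G|\le N^{-1/20}$, except with probability $N^{-1/20}$.*

*(b) On an enlarged probability space there are random holomorphic sections $\psi^p$, $p\in M_N$, which are independent for points at mutual distances greater than $2D$. For each $p$,*
$$\sup_{B(p,D/4)}|\psi-\psi^p|\le e^{-D^2/20},$$
*except with probability $\exp(-e^{D^2/20})$.*

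*Proof.* (a) Let $\Gamma,\Gamma'$ be the covariance operators of $F,G$ on $L^2(B_{2D})$. Expand the difference of their kernels in monomials, and apply (1) and Cauchy's estimates on the polydisk of radius $4D$. The trace norm of $\Gamma-\Gamma'$ is then at most $e^{CD^2}N^{-1/3}\le N^{-1/4}$.

Realize the two restrictions by applying $\Gamma^{1/2}$ and $\Gamma'^{1/2}$ to the same white noise. The Powers–Størmer inequality [PS] states that
$$\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{HS}^2\le\|\Gamma-\Gamma'\|_{\rm tr}.$$
Markov's inequality and the sub-mean value inequality finish the proof.

(b) Let $\mathcal B$ be the orthogonal projection onto $\mathcal H_N$, and let $W$ be white noise on the space of all $L^2$ sections. Set $\psi=\mathcal BW$ and $\psi^p=\mathcal B(1_{B(p,D)}W)$. The independence is immediate. For $x\in B(p,D/2)$,
$$\mathbf E|\psi(x)-\psi^p(x)|^2\le \mathcal B(x,x)-\pi^{-m}\int_{B(x,D/2)}|\mathcal B(x,y)|^2dV(y).$$
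By (1), this is at most $Ce^{-D^2/5}+CN^{-1/3}\le Ce^{-D^2/5}$. Apply (2) in $L^2(B(p,D/2))$, followed by the sub-mean value inequality. ∎

## 3. Large deviations of the size of a holomorphic disk

Let $\Lambda\ge16$ be a constant, to be fixed in Lemma 3.2. A *Brody disk of size $n$* is a holomorphic map $g:\Lambda\mathbb D\to M_N$ with
$$\|g'(0)\|=2\sqrt n,\qquad\|g'\|\le4\sqrt n .$$
Suppose its center $g(0)$ lies in $B(p,\sqrt n)$, and $n\le c_\Lambda N$. Then the disk lies in the chart at $p$, where $|g(t)|\le(2+8|t|)\sqrt n$. We first consider one such disk.

**Lemma 3.1.** *There is $C_1$, independent of $\Lambda$, such that for large $n$, every fixed $g$ as above and every fixed holomorphic function $H$ on $\mathbb D$,*
$$\operatorname{Prob}\Big(\sup_{\mathbb D}|F\circ g-H|\le e^{-C_1n}\Big)\le e^{-3n^2}.$$

*Proof.* Let $\lambda_j(\psi)$ be the $j$th Taylor coefficient of $F\circ g$. For $j<n$, apply Lemma 2.2 at $g(0)$ in the direction of $g'(0)$. The resulting section satisfies $\lambda_i(Q)=0$ for $i<j$, and $|\lambda_j(Q)|\ge1$.

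The conditional variance of $\lambda_j(\psi)$ given the earlier coefficients is the squared norm of $\lambda_j$ on their common kernel. It is therefore at least $e^{-Cn}$. On our event, each of these $n$ coefficients lies in a prescribed disk of radius $e^{-C_1n}$. The probability is thus at most $(e^{Cn-2C_1n})^n$. ∎

To treat all disks, we compare this bound with the Kolmogorov–Tikhomirov entropy of analytic functions [KT]. That entropy is also quadratic in $n$, but its coefficient is small when $\Lambda$ is large.

**Lemma 3.2.** *One can fix $\Lambda$ so that the following holds for $C\le n\le cN$. The probability that $Z$ or its complement contains a Brody disk of size $n$ centered in $B(p,\sqrt n)$ is at most $e^{-n^2}$.*

*Proof.* In this proof $C$ and $b$ are independent of $\Lambda$, while $n$ is large in terms of $\Lambda$.

The holomorphic functions bounded by $e^n$ on $\frac\Lambda4\mathbb D$ can be divided into at most $\exp(C_bn^2/\log\Lambda)$ classes of diameter at most $e^{-bn}$ in the supremum norm on $\mathbb D$. To see this, keep the first $\lceil(b+2)n/\log(\Lambda/4)\rceil$ Taylor coefficients and round each to precision $e^{-(b+1)n}$. Choose a representative $u^*$ of each class. Classify the Brody disks by the classes of their coordinates, and choose a Brody disk $g^*$ in each resulting class. All these choices are deterministic.

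Assume the bound of Lemma 2.1(a) with $R^2=2n$. Then $|\nabla F|\le e^{Cn}$ on $B_{10\sqrt n}$, and every Brody disk under consideration satisfies
$$|F(g(t))|\le e^{C(1+|t|)^2n}.$$
Let $g$ lie in $Z$ or in its complement, and let $g^*$ be its representative.

If $\sup_{\mathbb D}|F\circ g|\le\frac12e^{-C_1n}$, then $\sup_{\mathbb D}|F\circ g^*|\le e^{-C_1n}$, provided $b$ is large.

Otherwise $g$ lies in the complement, and $F\circ g=e^u$ on $\Lambda\mathbb D$. We can choose the branch so that $|u(t_0)|\le Cn$ at some $t_0\in\mathbb D$. Since $\operatorname{Re}u\le C\Lambda^2n$, the Borel–Carathéodory inequality gives $|u|\le C\Lambda^2n\le e^n$ on $\frac\Lambda4\mathbb D$. So $u$ has a representative $u^*$, and for large $b$,
$$\sup_{\mathbb D}|F\circ g^*-e^{u^*}|\le e^{Cn-bn}\le e^{-C_1n}.$$

Thus the event of Lemma 3.1 occurs for one of at most $\exp(Cn^2/\log\Lambda)$ deterministic pairs $(g^*,H)$. Fix $\Lambda$ so that this number is at most $e^{n^2}$. The total probability is at most $e^{-2n^2}+e^{-4n^2}$. ∎

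We now remove the bound on the derivative by a form of Brody's reparametrization [Br].

**Proposition 3.3.** *Let $C\le R\le c\sqrt N$. Except with probability $e^{-cR^4}$, every holomorphic map $f$ from $\mathbb D$ into $Z$ or into $M_N\setminus Z$ with $f(0)\in B(p,R)$ satisfies $\|f'(0)\|<R$.*

*Proof.* Let $n_*$ be the largest size allowed in Lemma 3.2, with $n_*=\infty$ if $N=\infty$. Put $n=\lfloor c_1R^2\rfloor$ and $n_i=\min(n+i,n_*)$. Choose $c_1$ so small that
$$\sum_{i\ge0}2\Lambda\sqrt{n_i}\,2^{-i}\le R/2.$$

Suppose $\|f'(0)\|\ge R$. Start at $t_0=0$, and write $a_i=\|f'(t_i)\|$. If $\|f'\|\le2a_i$ on the disk of radius $2\Lambda\sqrt{n_i}/a_i$ about $t_i$, stop. Otherwise let $t_{i+1}$ be a point nearest to $t_i$ at which $\|f'\|=2a_i$.

All these disks lie in $\{|t|\le\frac12\}$, where $\|f'\|$ is bounded. So the process stops at some $i$, and $t\mapsto f(t_i+2\sqrt{n_i}\,t/a_i)$ is a Brody disk of size $n_i$.

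Its center lies within $R+4\Lambda i\sqrt{n_i}$ of $p$. That ball is covered by $C(1+i)^{2m}$ balls of radius $\sqrt{n_i}$. For finite $N$, all of $M_N$ is covered by $C$ balls of radius $\sqrt{n_*}$. Lemma 3.2 bounds the probability by
$$\sum_{i\ge0} C(1+i)^{2m}e^{-(n+i)^2}+Ce^{-n_*^2}\le e^{-cR^4}.\qquad∎$$

The lower bounds will come from the following event.

**Lemma 3.4.** *Let $C\le R\le c\sqrt N$. There is $\eta\in[e^{-CR^2},e^{-R^2}]$ such that, with probability at least $e^{-CR^4}$,*
$$|F-\eta^{1/4}z_2|\le2\eta^{3/2}\quad\text{on }E=\{|z_1|\le R,\ |z_2|\le\eta,\ z_3=\dots=z_m=0\}.\tag{4}$$
*If (4) holds, even with the factor $2$ replaced by $4$, then both $Z$ and its complement contain a disk $f$ with $\|f'(0)\|\ge R/2$.*

*Proof.* Let $n=\lceil AR^2\rceil$. Lemma 2.2 gives $Q=z_2+u$ with $u=O(|z|^n)$, $\|Q\|\le e^{C_0n}$ and $|u|\le e^{C_0n}$ on $B_{\sqrt n}$. Here $C_0\ge1$ is independent of $A$. Put $\eta=e^{-4C_0n}$. For a large fixed $A$, the Schwarz lemma gives
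$$|u|\le e^{C_0n}(2R/\sqrt n)^n\le\eta^{3/2}\quad\text{on }E.$$

Translating a symmetric event by a vector of norm at most $1$, such as $\eta^{1/4}Q$, decreases its Gaussian measure by at most a factor $e$. It therefore suffices to bound below the probability that $|F|\le\eta^{3/2}$ on $E$.

Write $F(z_1,z_2,0)=\sum a_{ij}z_1^iz_2^j$. By Cauchy's estimates, $a_{ij}$ has standard deviation at most $e^{n/2}(2R)^{-i}$. It is enough to require
$$|\operatorname{Re}a_{ij}|,\ |\operatorname{Im}a_{ij}|\le\tfrac1{32}\eta^{3/2}(3/4)^{i+j}R^{-i}\eta^{-j}\quad\text{for all }i,j.$$
The ratio of this threshold to the standard deviation is at least $(3/2)^{i+j}$ for $j\ge2$, and at least $(3/2)^{i-Cn}$ for $j\le1$. By Šidák's inequality [Si], an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Here that product is at least $e^{-Cn^2}$.

Finally, $4\eta^{3/2}<\eta^{5/4}$. Hence $F$ has no zero on the disk $E\cap\{z_2=\eta\}$, and by Rouché's theorem $Z\cap E$ is a holomorphic graph over $|z_1|\le R$. ∎

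## 4. Second key lemma

We next show that nearby points of $Z$ are close in the Kobayashi distance. This follows from three deterministic lemmas. We write $Z_F$ for the zero set of $F$.

**Lemma 4.1.** *For every $A\ge1$ there is $A'$ with the following property. Let $R\ge3$ and $2\le l\le m$, and let $F$ be holomorphic on $B_R\subset\mathbb C^l$ with*
$$e^{-AR^2}\le|F|+|\nabla F|\le e^{AR^2}.\tag{5}$$

*(a) If $G$ is holomorphic and $|F-G|\le\delta\le e^{-A'R^2}$ on $B_R$, there are holomorphic maps $Z_F\cap B_{R-2}\to Z_G$ and $Z_G\cap B_{R-2}\to Z_F$ which move points by at most $\sqrt\delta$.*

*(b) Two points of $Z_F\cap B_{R-2}$ within $e^{-A'R^2}$ of each other have $k_{Z_F}$-distance at most $1$.*

*Proof.* Constants here may depend on $A$. Put $\mathbf g=(F,\nabla F)$. Skoda's division theorem [Sk] gives a holomorphic solution $\mathbf u=(a,V)$ of $aF+V\cdot\nabla F=1$ with
$$\int_{B_R}|\mathbf u|^2|\mathbf g|^{-4l}\le2\int_{B_R}|\mathbf g|^{-4l-2}.$$
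Thus $|\mathbf u|\le e^{CR^2}$ on $B_{R-1}$.

Let $z\in B_{R-2}$ be a zero of $F$ or of $G$, so that $|F(z)|\le\delta$. For $H\in\{F,G\}$ and $|\lambda|=3\delta$, Taylor's formula gives
$$|H(z+\lambda V(z))-\lambda|\le2\delta+e^{CR^2}\delta^2<3\delta.$$
By Rouché's theorem, $H(z+\lambda V(z))$ has a unique zero $\lambda(z)$ with $|\lambda(z)|<3\delta$. It is simple, so it depends holomorphically on $z$. The maps $z\mapsto z+\lambda(z)V(z)$ prove (a).

For (b), Taylor's formula and Rouché's theorem show that in a cylinder of radius $e^{-CR^2}$ about a zero, $Z_F$ is a graph over a ball in its tangent space. ∎

The next proof localizes Bott's proof of the Lefschetz theorem [Bo]. A related gradient flow is used for random zeros in [NSV1].

**Lemma 4.2.** *Let $R\ge C$ and $r\le R-1$. Let $F$ be holomorphic on $B_{2R}\subset\mathbb C^2$, with smooth zero set. Suppose that $|F|\le\mu$ on $B_r$, and that*
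$$|F|+|\nabla F|\ge\mu e^{R^2/6}\quad\text{on the shell }R-1\le|z|\le R.$$
*Then $Z_F\cap B_r$ lies in a single component of $Z_F\cap B_{2R}$.*

*Proof.* By Sard's theorem we can choose $|b|\le1$ so that the logarithm of $w=|F|e^{-|z-b|^2/10}$ is a Morse function off $Z_F$. Follow the flow of $-\nabla(w^2)$ from $B_r$, along which $w\le\mu$. At points of the shell with $0<w\le\mu$,
$$|\nabla w|\ge\mu e^{R^2/6-(R+1)^2/10}-(R+1)\mu>2\mu.$$
A trajectory therefore has length at most $\frac12$ in the shell, and never leaves $B_R$.

Finitely many components of $Z_F\cap B_{2R}$ meet $\overline B_R$, and they do so in disjoint compact sets. For small $\varepsilon$, the set $\{w<\varepsilon\}\cap\overline B_R$ is contained in disjoint neighborhoods of these sets. A trajectory entering $\{w<\varepsilon\}$ thus selects a component. The selection is locally constant in the starting point, and a zero selects its own component.

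Let $E\subset B_r$ be the closed set of remaining starting points. Their trajectories converge to one of finitely many critical points of $\log w$. The complex Hessian of $\log w$ is negative definite, so its real Hessian is not positive on any complex line. Every real 3-plane in $\mathbb C^2$ contains a complex line. The stable manifolds of these critical points therefore have dimension at most $2$. Hence $B_r\setminus E$ is connected, and the selected component is constant on it. ∎

The following count is close in spirit to the doubling coverings of Friedland and Yomdin [FY].

**Lemma 4.3.** *Let $F$ be holomorphic and satisfy (5) on $B_{10R}\subset\mathbb C^2$, with $R$ large in terms of $A$. Then each component of $Z_F\cap B_{2R}$ has $k_{Z_F}$-diameter at most $R^9$.*

*Proof.* Constants here may depend on $A$. Put $\sigma=e^{-CR^2}$ with $C$ large. Taylor expansion gives a polynomial $P$ of degree $\nu=O(R^2)$ with $|F-P|\le\sigma^2$ on $B_{5R}$. After a small perturbation, $P$ is square-free and contains both $z_1^\nu$ and $z_2^\nu$. Lemma 4.1 gives maps
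$$\Phi:Z_F\cap B_{4R}\to Z_P,\qquad\Psi:Z_P\cap B_{4R}\to Z_F,$$
which move points by at most $\sigma$. It also shows that zeros of $F$ in $B_{4R}$ within $10\sigma$ of each other have Kobayashi distance at most $1$.

There is a set $\Sigma_1\subset\mathbb C$ of $O(\nu^2)$ points outside which the first projection of $Z_P$ is an unbranched $\nu$-sheeted covering on which $z_2\ne0,R$. For $x\notin\Sigma_1$, let $s$ be the minimum of $1$ and the distance from $x$ to $\Sigma_1$. By Schottky's theorem there is an absolute constant $\beta>0$ with this property: if a sheet over $|z_1-x|<\beta s$ meets $B_{3R}$, its continuation over $|z_1-x|<2\beta s$ lies in $B_{4R}$. The image of the smaller sheet under $\Psi$ then has Kobayashi diameter at most $2$.

The points of $\{|z_1|\le3R\}$ at distance at least $\sigma$ from $\Sigma_1$ are covered by
$$O\big(R^2+|\Sigma_1|\log(1/\sigma)\big)=O(R^6)$$
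of the smaller disks. This gives $O(R^8)$ sheets. Do the same for the second projection. The rest of $Z_P\cap B_{3R}$ lies in the $O(R^8)$ bidisks of radius $\sigma$ centered on $\Sigma_1\times\Sigma_2$.

Since $k_{Z_F}(z,\Psi\Phi z)\le1$, pulling back by $\Phi$ covers $Z_F\cap B_{2R}$ by $O(R^8)$ sets of Kobayashi diameter at most $4$. On a component containing $z_0$, the range of $k_{Z_F}(z_0,\cdot)$ is therefore an interval covered by $O(R^8)$ intervals of length $4$. ∎

We can now prove the main result of this section.

**Lemma 4.4.** *Let $C\le r\le c\sqrt N$. Except with probability $e^{-r^2}$, the set $Z$ meets $B(p,r/2)$, and $Z\cap B(p,r)$ has $k_Z$-diameter at most $r^{10}$.*

*Proof.* A ball without zeros contains a linear disk, so by Proposition 3.3 the first assertion fails with probability at most $e^{-cr^4}$. By Lemma 2.1 we may assume that $|F|\le e^{2|z|^2+r^2}$ on the chart, and that $|F|+|\nabla F|\ge e^{-2r^2}$ on $B_{3r}$.

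Fix a finite set of unit vectors such that any two unit covectors both have modulus at least $c$ on one of them. Take an $e^{-C_2r^2}$-net of $B_{2r}$. For every two net points and each of our vectors $v$, choose a complex affine plane through the two points and parallel to $v$. This gives at most $e^{C_3r^2}$ planes.

Given $x,y\in Z\cap B_{2r}$, choose $v$ with $|\partial_vF|\ge ce^{-2r^2}$ at both points. If $C_2$ is large, Rouché's theorem and Lemma 4.1(b) show that the lines in direction $v$ through the nearest net points contain zeros $x',y'\in B_{3r}$ with
$$k_Z(x,x')\le1,\qquad k_Z(y,y')\le1.$$
Both $x'$ and $y'$ lie in one of our planes.

Put $R=C_4r$. By Lemma 2.1(b), except with probability $Cr^{2m+1}e^{-2r^2}$, each of our planes $\Pi$ satisfies
$$|F|+|\nabla(F|_\Pi)|\ge e^{|z|^2/4-(C_3+2)r^2}\quad\text{on }\Pi\cap B_{11R}.$$
Center $\Pi$ at its point nearest to the origin. If $C_4$ is large, Lemma 4.2 applies to $F|_\Pi$ with inner radius $3r$ and $\mu=e^{27r^2}$. Lemma 4.3 applies with an absolute $A$. Hence $k_Z(x,y)\le R^9+2\le r^{10}$. ∎

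## 5. From small scales to large scales

For $x\in M_N$, let $\hat x$ be a measurably chosen nearest point of $Z$. When $N=\infty$, break ties lexicographically. Define the random pseudometric
$$\tau(x,y)=\min\big(k_Z(\hat x,\hat y),N\big).$$
Let $\Xi(p)$ be the minimum of $N$ and the $k_Z$-diameter of $\{z\in Z:d(p,z)\le d(p,Z)+2\}$. By Lemma 4.4, every moment of $\Xi(p)$ is bounded uniformly in $p$ and $N$. We have $\tau(p,x)\le\Xi(p)$ when $d(p,x)\le1$. Subdividing a geodesic gives
$$\|\tau(x,y)\|_{L^{4m}}\le C\big(1+d(x,y)\big).\tag{6}$$

**Lemma 5.1.** *Let $1\le s\le S$, and let $\mathcal N$ be a maximal $s$-separated subset of $B(p,S)$. One can assign to each $x\in B(p,S)$ a point $x^*\in\mathcal N$ with $d(x,x^*)\le2s$ so that*
$$\mathbf E\sup_x\tau(x,x^*)\le C\sqrt{sS}.$$

*Proof.* Take such nets at the scales $s_j=2^{-j}s$, ending with the first $s_j\le1$. Link each point of a net to a nearest point of the preceding one. At scale $s_j$ there are at most $C(S/s_j)^{2m}$ links. By (6), the expected maximum of $\tau$ over them is at most $C\sqrt{s_jS}$. Linking an arbitrary point to the finest net costs at most the maximum of $\Xi$ over that net, whose expectation is at most $C\sqrt S$. Now sum over $j$. ∎

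**Lemma 5.2.** *Let $N=\infty$. There is a constant $\kappa=\kappa_m\in[0,\infty)$ such that $\mathbf E\tau(0,x)/|x|\to\kappa$ as $x\to\infty$, and*
$$\frac1S\sup_{x,y\in B_S}\big|\tau(x,y)-\kappa|x-y|\big|\to0\quad\text{in probability as }S\to\infty.$$

*Proof.* Translation of $Z$ is induced by the unitary operator
$$f\mapsto f(z+a)e^{-z\cdot\bar a-|a|^2/2}$$
on $\mathcal H_\infty$. These operators tend weakly to zero as $a\to\infty$, so translations act on the Gaussian measure in a mixing way.

For a unit vector $v$, the array $\tau(iv,jv)$ is stationary, subadditive and integrable. By Kingman's theorem [K], $\tau(0,jv)/j$ converges almost surely and in $L^1$ to a constant. Changing the choice of nearest points changes $\tau(x,y)$ by at most $\Xi(x)+\Xi(y)$, so unitary invariance makes the constant independent of $v$. The uniform statement follows from Lemma 5.1 with $s=\varepsilon S$, on letting $S\to\infty$ and then $\varepsilon\to0$. ∎

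It remains to show that $\kappa>0$, and to carry the lower bound over to $M$. One block argument, of the kind used in first-passage percolation [GK], does both. For the Gaussian entire function, let $\mathcal E(L,a,\theta)$ be the event that
$$k_Z(x,y)\ge a\big(|x-y|-\theta L\big)\quad\text{for all }x,y\in Z\cap B_L.$$

**Proposition 5.3.** *There is $C_*$ with the following property. Let $a>0$, $0<\theta<1/C_*$ and $\varepsilon=\exp(-\theta^{-2m-2})$. Suppose that*
$$L\ge1/\varepsilon,\qquad\operatorname{Prob}\,\mathcal E(L,a,\theta)\ge1-\varepsilon.$$
*Put $S=e^{L^3}$. Then for $S\le N\le\infty$ and $p\in M_N$, except with probability $1/S$,*
$$k_Z(x,y)\ge a(1-C_*\theta)\big(d(x,y)-S^{1/4}\big)\quad\text{for all }x,y\in Z\cap B(p,S).$$

*Proof.* Taking $C_*$ large makes $\theta$ small and $L$ large. Note that $\theta\ge1/\log L$ and $L\le(\log N)^{1/3}$. Let $\mathcal N$ be a maximal $\theta L$-separated subset of $B(p,4S)$. For $q\in\mathcal N$, let $Z^q$ be the part of $Z$ in the ball $B_{L-2}$ of the chart at $q$.

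*Step 1: good points.* Let $\mathcal G$ be the set of entire functions which satisfy $\mathcal E(L,a,\theta)$, and satisfy (5) on $B_L$ with $R=L$ and $A=4$. By Lemma 2.1, the Gaussian entire function lies in $\mathcal G$ with probability at least $1-2\varepsilon$. Let $\delta=e^{-A'L^2}$, with $A'$ from Lemma 4.1.

Apply Lemma 2.3(b) with $D=CL$, where $C$ is large. Except with probability $S^{-2}$, for every $q\in\mathcal N$ the expressions of $\psi$ and $\psi^q$ in the chart at $q$ differ by at most $\delta/4$ on $B_L$.

Call $q$ *good* if the expression of $\psi^q$ is within $\delta/2$ on $B_L$ of some $G\in\mathcal G$. Since $N^{-1/20}\le e^{-L^3/20}<\delta/4$, Lemma 2.3 shows that $q$ is bad with probability at most $3\varepsilon$. These events are independent for points more than $2D$ apart.

Outside the exceptional event above, if $q$ is good then Lemma 4.1 maps $Z^q$ holomorphically into $Z_G\cap B_L$, moving points by at most $1$. Therefore
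$$k_{Z^q}(x,y)\ge a\big(|x-y|-2\theta L\big),\qquad x,y\in Z^q.\tag{7}$$

*Step 2: localization.* Apply Proposition 3.3 with $R=\theta L$ to a cover of $B(p,4S)$. Except with probability $CS^{2m}e^{-c\theta^4L^4}\le S^{-2}$, every disk $f$ in $Z$ centered in $B(p,4S)$ has $\|f'(0)\|\le\theta L$. Composing with automorphisms of $\mathbb D$, we get
$$(1-|t|^2)\|f'(t)\|\le\theta L\quad\text{whenever }f(t)\in B(p,4S).$$
So if $f(0)\in B(p,3S)$, then $f$ maps $(1-\theta)\mathbb D$ into the ball about $f(0)$ of radius $\theta L\log(2/\theta)\le L/10$. It follows that
$$K_Z\ge(1-\theta)K_{Z^q}\quad\text{on }Z\cap B(q,L/4)\cap B(p,3S).\tag{8}$$

*Step 3: long chains are mostly good.* A *chain* is a sequence of distinct points of $\mathcal N$ with consecutive distances at most $L$. There are at most $CS^{2m}(C\theta^{-2m})^j$ chains of $j$ points. Any set of at least $\theta j$ points of $\mathcal N$ contains at least $c\theta^{2m+1}j$ points at mutual distances greater than $2D$. So a given chain has at least $\theta j$ bad points with probability at most
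$$2^j(3\varepsilon)^{c\theta^{2m+1}j}\le e^{-cj/\theta}.$$
For small $\theta$, this outweighs the factor $(C\theta^{-2m})^j$. Except with probability $S^{-2}$, every chain of $j\ge S^{1/4}/L$ points therefore has at least $(1-\theta)j$ good points.

*Step 4: conclusion.* We may assume $d(x,y)\ge S^{1/4}$. Take a path in $Z$ from $x$ to $y$, and stop it when it first reaches distance $d(x,y)$ from $x$. It then lies in $B(p,3S)$.

Put $\ell=L/5$. Cut the path into successive arcs, each ending when it first reaches distance $\ell$ from its initial point, and discard the incomplete last arc. Assign to each arc a point of $\mathcal N$ within $\theta L$ of its initial point. Erasing loops from this sequence leaves a chain with steps at most $\ell+2\theta L$. Its points correspond to distinct arcs, and their number satisfies
$$j\ge\frac{d(x,y)-\ell}{\ell+2\theta L}\ge\frac{S^{1/4}}L.$$

The endpoints of each arc are at Euclidean distance $\ell(1+O(L/\sqrt N))$ in the assigned chart. By (7) and (8), an arc assigned to a good point has Kobayashi length at least $a\ell(1-C\theta)$. By Step 3, the whole path has Kobayashi length at least $a(1-C\theta)(d(x,y)-\ell)$. ∎

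**Corollary 5.4.** *The constant $\kappa$ is positive.*

*Proof.* Take $N=\infty$ and $\theta_0=1/(2C_*)$. By Proposition 3.3, with probability tending to one as $L_0\to\infty$, we have $K_Z(x,v)\ge|v|/(4L_0)$ on $Z\cap B_{4L_0}$. So the hypotheses of Proposition 5.3 hold for some large $L_0$, with $a_0=1/(4L_0)$. Set
$$L_{i+1}=e^{L_i^3},\qquad\theta_{i+1}=\theta_i/2,\qquad a_{i+1}=(1-C_*\theta_i)a_i.$$
The conclusion at stage $i$ implies the hypotheses at stage $i+1$, because $L_{i+1}\ge\exp(\theta_{i+1}^{-2m-2})$ and $L_{i+1}^{1/4}\le\theta_{i+1}L_{i+1}$. Hence $\operatorname{Prob}\,\mathcal E(L_i,a_i,\theta_i)\to1$. Comparing with Lemma 5.2 gives $\kappa\ge\lim a_i>0$. ∎

## 6. Main results

*Proof of Theorem 1.1.* Fix a small $\theta$ and put $L=(\log N)^{1/3}$, so that $S=N$ and $B(p,S)=M_N$. By Lemma 5.2 and Corollary 5.4, $\operatorname{Prob}\,\mathcal E(L,\kappa,\theta)\to1$. Proposition 5.3 gives, with probability tending to one,
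$$k_Z(x,y)\ge\kappa(1-C_*\theta)\big(\sqrt N\operatorname{dist}(x,y)-N^{1/4}\big)\quad\text{for all }x,y\in Z.\tag{9}$$

For the upper bound, write $\tau_N$ for $\tau$, and fix $\ell\ge1$ and a unit vector $v$. We claim that, with $C$ independent of $\ell$,
$$\limsup_{N\to\infty}\ \sup_{d(x,y)=\ell}\mathbf E\tau_N(x,y)\le\mathbf E\tau_\infty(0,\ell v)+C.\tag{10}$$
Rotate the chart at $x$ so that $y=\ell v+o(1)$, and couple $F$ with $G$ by Lemma 2.3(a).

The distance $k_{Z_G}$ is the decreasing limit of the distances $k_{Z_G\cap B_R}$. So, given $\varepsilon>0$, there is a large fixed $R$ such that the following hold with probability at least $1-\varepsilon$:

- $G$ satisfies (5) on $B_R$ with $A=4$.
- The chosen zeros nearest to $0$ and $\ell v$ lie in $B_{R/4}$.
- Their Kobayashi distance in $Z_G\cap B_{R-2}$ is at most $\tau_\infty(0,\ell v)+1$.

When the coupling succeeds and $N$ is large, Lemma 4.1 carries these two zeros to points $x',y'\in Z_N$ satisfying the same distance bound. Using the maps in both directions, we see that $d(x,x')\le d(x,Z_N)+1$, and likewise for $y'$. Hence, except with probability $2\varepsilon$,
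$$\tau_N(x,y)\le\tau_\infty(0,\ell v)+1+\Xi(x)+\Xi(y).$$
By (6), the exceptional event contributes at most $C\ell\sqrt\varepsilon$ to the expectation. This proves (10).

Now fix $x,y\in M$, and divide a geodesic between them into pieces of length $\ell$ in $M_N$ and one shorter piece. Apply (10) and (6), and let $N\to\infty$ and then $\ell\to\infty$. This gives
$$\limsup_{N\to\infty}\mathbf E\tau_N(x,y)/\sqrt N\le\kappa\operatorname{dist}(x,y).$$

By Lemma 4.4 and a union bound, $Z_N$ is $o(1)$-dense in $M$ with probability tending to one. Since $\theta$ in (9) is arbitrary, the negative part of $\tau_N(x,y)/\sqrt N-\kappa\operatorname{dist}(x,y)$ tends to zero in probability. It is bounded, so it also tends to zero in $L^1$. The bound on the expectation now yields
$$\tau_N(x,y)/\sqrt N\to\kappa\operatorname{dist}(x,y)\quad\text{in }L^1.$$

Apply this on a fixed finite $\varepsilon$-net of $M$, and use Lemma 5.1 with $s=\varepsilon\sqrt N$ and $S=C\sqrt N$. Letting $\varepsilon\to0$ shows that the convergence is uniform on $M\times M$, in probability.

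In particular, $\sup\tau_N<N$ with probability tending to one, and then $\tau_N=k_Z$ on $Z\times Z$. This proves the first assertion. Together with the density of $Z_N$, it gives the Gromov–Hausdorff convergence. ∎

*Proof of Theorem 1.3.* For the upper bound, apply Proposition 3.3 with $R=r\sqrt N/2$ to a cover of $M_N$:
$$\operatorname{Prob}\big(\rho(X_N)\ge r\big)\le CN^me^{-cN^2r^4}.$$
In the stated range of $r$, the factor $CN^m$ is absorbed by the exponential. The lower bound is Lemma 3.4 with $R=2r\sqrt N$.

It remains to show that disks of size $cN^{-1/2}(\log N)^{1/4}$ exist with probability tending to one. Choose $R=c(\log N)^{1/4}$, with $c$ so small that (4) has probability at least $N^{-1/4}$. Apply Lemma 2.3(b) with $D=(\log N)^{1/3}$ at $\lceil\sqrt N\rceil$ points more than $2D$ apart.

Since $D/R\to\infty$, except with probability $N^{-1}$ the expressions of $\psi$ and $\psi^p$ differ by at most $\eta^{3/2}$ on $E$ in all these charts. Each $\psi^p$ therefore satisfies (4), with $3$ in place of the factor $2$, with probability at least $\frac12N^{-1/4}$. These events are independent, so with probability tending to one at least one of them occurs.

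In that chart $\psi$ satisfies (4) with the factor $4$. Lemma 3.4 then gives $\sqrt N\rho(X_N)\ge R/2$ for both choices of $X_N$. ∎
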